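\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PLMS}{\mathscr{T}_{\mathrm{PLMS}}}
\newcommand{\CRE}{\mathscr{T}_{\mathrm{CRE}}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{Tau-Rho Equality for Markov Products:\\ Admissible Factors, Joining Copulas, and Exact Regions}
\author{Claude}
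\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yanpaisan et al.\ (2026) proved that Kendall's tau and Spearman's rho of $C_{e,\alpha}\ast C_{\beta,e}$ both equal $\tau_{C_{e,\alpha}}\tau_{C_{\beta,e}}$ if $\alpha$ and $\beta$ are piecewise linear monotonic surjections (PLMS). We determine the unique largest class of measure-preserving maps, and of copulas, on which this double identity holds for all pairs. Its members are also exactly the factors whose Markov product with any copula satisfying $\tau=\rho$ again satisfies $\tau=\rho$. We classify the members with finitely many monotone branches, which include infinite-dimensional families of nonlinear maps. For generalized Markov products, we characterize the measurable families of joining copulas that give $\tau=\rho$ for all pairs of PLMS. For each fixed pair of PLMS, we express the region of attainable $(\tau,\rho)$ as a finite union of explicit polynomial images of simplices, and we compute its support function when one of the maps is a tent map.
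\end{abstract}

\section{Introduction: Products with $\tau_C=\rho_C$}
The comparison of Kendall's tau and Spearman's rho goes back to Daniels \cite{Dan} and to Durbin and Stuart \cite{DS}. The set of all pairs $(\tau_C,\rho_C)$ was found by Schreyer, Paulin, and Trutschnig \cite{SPT}. Much less is known about the structure of the copulas on its diagonal. Yanpaisan, Santiwipanont, Scherer, and Sumetkijakan \cite[Theorem 7]{YSSS} showed that
\begin{equation}\label{source}
\tau_{C_{e,\alpha}\ast C_{\beta,e}}=\rho_{C_{e,\alpha}\ast C_{\beta,e}}=\tau_{C_{e,\alpha}}\cdot\tau_{C_{\beta,e}}
\end{equation}
for all piecewise linear monotonic surjections (PLMS) $\alpha$ and $\beta$. Their theorem restricts both the factors and the way in which they are joined. This raises our main question: \emph{Exactly which factors, and which joining copulas, keep \eqref{source} true?}

For the factors, the answer is a condition on conditional distributions that we call \emph{constant relative effect} (CRE). The identity \eqref{source} holds for all pairs from a class of maps if and only if every member has CRE. Moreover, a copula preserves the equality $\tau=\rho$ under the Markov product if and only if it has CRE (Theorem~\ref{main} and Corollary~\ref{largest}). These statements need no regularity. We then solve the CRE condition for all maps with finitely many monotone branches (Theorems~\ref{monotone} and~\ref{increasing}). The solutions go well beyond PLMS, even if all branches are increasing.

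For the joining copulas, two problems are left open in \cite[Section 5]{YSSS}. Given two PLMS, the first asks when their generalized Markov product has $\tau=\rho$, and the second asks for the range of $(\tau,\rho)$. We reduce the first to one explicit equation (Lemma~\ref{formula}) and characterize the measurable families that solve it for all pairs of PLMS (Theorem~\ref{joining}). We answer the second by a finite, though large, formula valid for every pair (Theorem~\ref{region}), and by a single integral if one map is a tent map (Theorem~\ref{tent}).

Two tools come from earlier work. Fuchs, Limbach, and Langthaler \cite{FLL} expressed Kendall's tau of two conditionally i.i.d.\ variables as a mean square of relative effects, and Lemma~\ref{inner} uses the polarized form of their identity. The proof of Theorem~\ref{region} shifts length between equal steps of a path. This device was used for area functionals by Stoll \cite{Sto} and Haim-Kislev \cite{HK}. Here it has to preserve an area functional and a cubic functional at the same time.

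Section~\ref{prelim} fixes the notation. Section~\ref{sec:cre} treats complete dependence, factorizable, patched, and implicit dependence copulas in turn. Section~\ref{sec:region} is devoted to the range of $(\tau,\rho)$. The longer proofs are collected in the Appendix.

\section{Preliminaries and notation}\label{prelim}
Let $\I:=[0,1]$, let $\mathscr{C}$ be the set of bivariate copulas, and let $\mathscr{T}$ be the set of maps $\I\to\I$ that preserve Lebesgue measure. Maps that agree almost everywhere are identified, and $e$ is the identity. As usual, $M$, $W$, and $\Pi$ denote comonotonicity, countermonotonicity, and independence, and $C^\top$ is the transpose of $C$. For $\alpha\in\mathscr{T}$ and $X$ uniform on $\I$, the copula of $(X,\alpha(X))$ is $C_{e,\alpha}$, and $C_{\alpha,e}=C_{e,\alpha}^\top$. In subscripts we abbreviate $C_{e,\alpha}$ by $\alpha$.

A partition $0=a_0<\dots<a_N=1$ is written $[a_i]_{i=0}^N$. A map belongs to $\PLMS$ if it sends each interval $(a_{i-1},a_i)$ of some partition affinely onto $(0,1)$.

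A family $\A=(A_t)_{t\in\I}$ of \emph{joining copulas} is \emph{measurable} if $t\mapsto A_t(u,v)$ is measurable for all $u,v$. It defines the \emph{generalized Markov product} \cite{DKQS}
\[
C\ast_{\A}D(x,y):=\int_0^1A_t\big(\partial_2C(x,t),\partial_1D(t,y)\big)\,dt.
\]
The choice $A_t=\Pi$ gives the Markov product $\ast$, which is associative and satisfies $(C\ast D)^\top=D^\top\ast C^\top$. If $(X,T)\sim C$, $(Y,T)\sim D$, and $X,Y$ are conditionally independent given $T$, then $(X,Y)\sim C\ast D^\top$, see \cite{DNO}. For independent $(X,Y),(X',Y')\sim C$ we have \cite{Nel}
\begin{equation}\label{defs}
\tau_C=\Ex[\sgn(X'-X)\sgn(Y'-Y)],\qquad \rho_C=3\,\Ex[(2X-1)(2Y-1)].
\end{equation}

Let $\mathcal{H}$ be the Hilbert space of real $f\in L^2(\I^2)$ with $f(s,t)=-f(t,s)$. It contains the unit vector $\sigma(s,t):=\sgn(t-s)$. For independent $(X,T),(X',T')\sim C$, define the \emph{kernel} $\omega_C\in\mathcal{H}$ by
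\[
\omega_C(s,t):=\Ex[\sgn(X'-X)\mid T=s,\ T'=t].
\]
Thus $(1+\omega_C(s,t))/2$ is the Mann--Whitney \emph{relative effect} of the conditional laws of $X$ at levels $s$ and $t$. Note that $\omega_M=\sigma$.

For $f\in\mathcal{H}$ put $\bar f(t):=\int_0^1f(s,t)\,ds$ and $\mathcal{G}f(s,t):=\bar f(t)-\bar f(s)$. Skew symmetry gives $\overline{\mathcal{G}f}=\bar f$ and $\langle\mathcal{G}f,g\rangle=2\langle\bar f,\bar g\rangle$. Hence $\mathcal{G}$ is an orthogonal projection, and $\mathcal{J}:=\mathrm{id}-\frac32\mathcal{G}$ is self-adjoint and invertible, with norm at most $1$.

\begin{lem}\label{inner}
For all $C,D\in\mathscr{C}$:
\[
\tau_{C\ast D^\top}=\langle\omega_C,\omega_D\rangle,\qquad
\rho_{C\ast D^\top}=3\langle\bar\omega_C,\bar\omega_D\rangle,\qquad
\tau_{C\ast D^\top}-\rho_{C\ast D^\top}=\langle\mathcal{J}\omega_C,\omega_D\rangle.
\]
In particular, $\tau_C=\langle\omega_C,\sigma\rangle$ and $\rho_C=3\langle\bar\omega_C,\bar\sigma\rangle$.
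\end{lem}
\begin{proof}
Realize $C\ast D^\top$ by $(X,Y,T)$ as above and take an independent copy. Given $(T,T')$, the two signs in \eqref{defs} are independent, which proves the first formula. Since $X$ is uniform, $\bar\omega_C(t)=\Ex[2X-1\mid T=t]$, and conditioning on $T$ proves the second. The third is their difference. Finally, take $D=M$.
\end{proof}
For $C=D$, the first formula is contained in \cite[Theorem 2.14]{FLL}.

\section{Copulas with constant relative effect (CRE)}\label{sec:cre}
By Lemma~\ref{inner}, both coefficients of a product depend on its factors only through their kernels. We first compute these kernels for maps with finitely many monotone branches.

\subsection{Complete dependence copulas}
Suppose that $\alpha\in\mathscr{T}$ is monotone on each interval of a partition $[a_i]_{i=0}^N$. The branches need not be continuous or surjective, but they are strictly monotone because $\alpha$ preserves measure. Let $\eps_i=1$ for an increasing branch and $\eps_i=-1$ for a decreasing one. The \emph{weight} of $\alpha$ is the probability vector $p(t)$ with entries
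\[
p_i(t):=\Pb\big(a_{i-1}<X<a_i\mid\alpha(X)=t\big).
\]
Then $a_i-a_{i-1}=\int_0^1p_i$, and the $i$th branch is inverted by
\begin{equation}\label{inverse}
x_i(t):=a_{i-1}+\int_0^tp_i\quad\text{if }\eps_i=1,\qquad
x_i(t):=a_i-\int_0^tp_i\quad\text{if }\eps_i=-1.
\end{equation}
Conversely, by the probability integral transform, any signs and any measurable family of probability vectors with all $\int_0^1p_i>0$ define such a map through \eqref{inverse}. The PLMS are the maps with constant weight.

Consider two points in branches $i$ and $k$ with images $s<t$. The sign of the second point minus the first is $\sgn(k-i)$ if $i\ne k$, and $\eps_i$ if $i=k$. Hence, for almost all $s<t$,
\begin{equation}\label{B}
\omega_\alpha(s,t)=B_\alpha\big(p(s),p(t)\big),\qquad
B_\alpha(u,v):=\sum_{i,k}\sgn(k-i)\,u_iv_k+\sum_i\eps_iu_iv_i.
\end{equation}

\begin{ex}\label{examples}
In each of the following cases $\omega_\alpha=c\sigma$, so $\tau_\alpha=\rho_\alpha=c$ by Lemma~\ref{inner}.
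\begin{enumerate}
\item[(i)] For a PLMS, \eqref{B} gives $c=\sum_i\eps_ip_i^2$. This recovers \cite[Theorem 5]{YSSS}. For increasing branches, the same constant governs the mean number of inversions of a biased riffle shuffle \cite{Ful}.
\item[(ii)] Take three increasing branches and $\theta\in(0,1)$. Let the weight be $u=\frac1{12}(6,3,3)$ for $t<\theta$ and $v=\frac1{12}(5,5,2)$ for $t>\theta$. Then $B_\alpha(u,u)=B_\alpha(u,v)=B_\alpha(v,v)=\frac38$. Thus $c=\frac38$, although every branch has a corner.
\item[(iii)] For the signs $(+,-,+,-)$ and probability vectors $u,v$,
\[
B_\alpha(u,v)=(2u_1-1)(v_1+v_2)+(1-2u_4)(v_3+v_4).
\]
The weight $p=\frac14(1+\varphi,\,1-\varphi,\,2-\varphi,\,\varphi)$ therefore gives $c=\frac14$ for \emph{every} measurable $\varphi\colon\I\to(0,1)$. This is an infinite-dimensional family of continuous maps. For $\varphi(t)=(1+t)/3$, the map is affine on no interval.
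\end{enumerate}
\end{ex}

\begin{definition}
A copula $C$ has \emph{constant relative effect} (CRE) if $\omega_C=c\sigma$ almost everywhere for some $c\in\R$. Necessarily $c=\tau_C=\rho_C$. We write $\alpha\in\CRE$ if $C_{e,\alpha}$ has CRE.
\end{definition}

Example~\ref{examples} shows two ways in which a weight can vary: it can jump, or it can move freely in a suitable affine subspace. With finitely many branches there is no other way.

\begin{thm}[CRE for monotone branches]\label{monotone}
Let $\alpha\in\mathscr{T}$ have $N$ monotone branches and weight $p$. Then $\omega_\alpha=c\sigma$ if and only if there are a partition $[t_k]_{k=0}^m$ with $m\le N$ and affine subspaces $L_1,\dots,L_m$ of $\{u\in\R^N:\sum_iu_i=1\}$ such that
\[
B_\alpha=c\ \text{ on }L_k\times L_\ell\ \text{ for all }k\le\ell,\qquad
p(t)\in L_k\ \text{ for almost all }t\in(t_{k-1},t_k).
\]
\end{thm}
\begin{proof}
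Sufficiency follows from \eqref{B}. For necessity, let $Z\subseteq(0,1)$ be the set of Lebesgue points of $p$. Averaging \eqref{B} over two small disjoint intervals shows that $B_\alpha(p(s),p(t))=c$ for all $s<t$ in $Z$. For $t\in(0,1)$, let $F_t$ be the affine hull of $\{p(s):s\in Z,\ s<t\}$. Then $B_\alpha(\cdot,p(t))=c$ on $F_t$ whenever $t\in Z$.

The spaces $F_t$ increase with $t$ and have dimensions in $\{0,\dots,N-1\}$. So they are constant on the open intervals of a partition $[t_k]_{k=0}^m$ with $m\le N$. Let $L_k$ be the affine hull of $p(Z\cap(t_{k-1},t_k))$. If $k\le\ell$ and $t\in Z\cap(t_{\ell-1},t_\ell)$, this constancy gives $L_k\subseteq F_t$, so $B_\alpha(\cdot,p(t))=c$ on $L_k$. Taking affine combinations in the second argument completes the proof.
\end{proof}

If all branches increase, the solutions have an explicit parametrization. Write $B=B_\alpha$ and note that now $B(u,u)=|u|^2$, the squared Euclidean norm. For a probability vector $w$, put
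\[
V_w:=\Big\{v\in\R^N:\sum_iv_i=0,\ B(w,v)=0\Big\}.
\]
The form $B$ is nondegenerate on each subspace $E\subseteq V_w$. Hence there is a unique point $w_E\in w+E$ with $B(v,w_E)=0$ for all $v\in E$.

\begin{thm}[CRE for increasing branches]\label{increasing}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] A map $\alpha\in\mathscr{T}$ with $N$ increasing branches belongs to $\CRE$ if and only if its weight is almost everywhere a step function with successive values $w_{E_1},\dots,w_{E_m}$, for some probability vector $w$ and some chain of subspaces
\[
\{0\}=E_1\subsetneq E_2\subsetneq\dots\subsetneq E_m\subseteq V_w.
\]
In this case $\tau_\alpha=\rho_\alpha=|w|^2$.
\item[(b)] If $|w|^2<1/(N-1)$, then every such chain, with any choice of jump points, defines a map in $\CRE$ with surjective branches.
\item[(c)] Unless $\alpha=e$, the step function in (a) has at most $N-2$ jumps. For each $N$, this bound is attained by a map with surjective branches.
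\end{enumerate}
\end{thm}
The proof is in the Appendix. In particular, among maps with finitely many increasing branches and continuous weight, only the PLMS have CRE. Example~\ref{examples}(iii) shows that this fails for mixed signs.

\subsection{Factorizable copulas}
We now show that CRE is the exact condition behind \eqref{source}. The factors may be arbitrary copulas.

\begin{thm}[Factors preserving $\tau=\rho$]\label{main}
For $C\in\mathscr{C}$, the following are equivalent:
\begin{enumerate}
\item[(a)] $C$ has CRE;
\item[(b)] $\tau_{C\ast D}=\tau_C\tau_D$ and $\rho_{C\ast D}=\tau_C\rho_D$ for every $D\in\mathscr{C}$;
\item[(c)] $\tau_{C\ast D}=\rho_{C\ast D}$ for every $D\in\mathscr{C}$ with $\tau_D=\rho_D$;
\item[(d)] $\tau_{C\ast C_{\beta,e}}=\rho_{C\ast C_{\beta,e}}$ for every piecewise linear $\beta\in\mathscr{T}$ with $\tau_\beta=\rho_\beta$;
\item[(e)] $\tau_{C\ast C^\top}=\tau_C^2$.
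\end{enumerate}
\end{thm}
In (d), the finitely many linear pieces need not be surjective. For $C=C_{e,\alpha}$ with $\alpha\in\PLMS$, property (b) also follows from \cite[Theorem 9]{YSSS}. We prove Theorem~\ref{main} in the Appendix.

\begin{cor}[The largest class]\label{largest}
A class $\mathscr{F}\subseteq\mathscr{C}$ satisfies
\[
\tau_{C\ast D^\top}=\rho_{C\ast D^\top}=\tau_C\cdot\tau_D\qquad\text{for all }C,D\in\mathscr{F}
\]
if and only if all its members have CRE. In particular, $\CRE$ is the unique largest subset of $\mathscr{T}$ on which \eqref{source} holds for all pairs. The CRE copulas form a monoid under $\ast$, on which $\tau=\rho$ is multiplicative.
\end{cor}
\begin{proof}
Sufficiency follows from (b), because $\tau_{D^\top}=\tau_D=\rho_D=\rho_{D^\top}$ for a CRE copula $D$. For necessity take $D=C$ and use (e). Property (c) holds for $M$ and passes to products by associativity. Multiplicativity is (b).
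\end{proof}

\begin{remark}
The corollary has a quantitative form. Write $\omega_C=\tau_C\sigma+f_C$ with $f_C\perp\sigma$, so that $\delta_C:=\|f_C\|=(\tau_{C\ast C^\top}-\tau_C^2)^{1/2}$. The function $\mathcal{J}\sigma(s,t)=\sgn(t-s)-3(t-s)$ is orthogonal to $\sigma$ and has squared norm $\frac12$. Lemma~\ref{inner} and the Cauchy--Schwarz inequality give, for all $C,D\in\mathscr{C}$,
\[
|\tau_{C\ast D^\top}-\tau_C\tau_D|\le\delta_C\delta_D,\qquad
|\tau_{C\ast D^\top}-\rho_{C\ast D^\top}|\le\frac{|\tau_C|\delta_D+|\tau_D|\delta_C}{\sqrt2}+\delta_C\delta_D.
\]
\end{remark}

\subsection{Patched copulas}
Let $[a_i]_{i=0}^N$ be a partition with lengths $p_i$, and let $(X_i,T)\sim C_i$. Choose an independent index $I$ with law $(p_i)$. The \emph{patch} of $C_1,\dots,C_N$ is the copula of $(a_{I-1}+p_IX_I,T)$. If $C_i=C_{e,\gamma_i}$, it is the copula of the map obtained by placing the compressed graphs of the $\gamma_i$ side by side. The next lemma is the kernel version of \cite[Theorem 9]{YSSS}.

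\begin{lem}\label{patch}
The patch has kernel $\sum_ip_i^2\omega_{C_i}$. For $\gamma\in\mathscr{T}$, the reflection $x\mapsto\gamma(1-x)$ has kernel $-\omega_\gamma$.
\end{lem}
\begin{proof}
Two independent points in the same strip $i$ contribute $p_i^2\omega_{C_i}$. Points in different strips contribute $\sum_{i,k}p_ip_k\sgn(k-i)=0$. Reflection reverses the sign of $X'-X$.
\end{proof}

Patches of CRE copulas therefore have CRE. Moreover, for \emph{any} $\gamma\in\mathscr{T}$ and $\theta\in(0,\frac12)$, the patch of $\gamma$, its reflection, and $e$ with lengths $\theta,\theta,1-2\theta$ has kernel $(1-2\theta)^2\sigma$. So every measure-preserving map occurs as a piece of a map in $\CRE$.

\subsection{Implicit dependence copulas}\label{sec:implicit}
We return to PLMS factors and vary the joining copulas. Let $\alpha,\beta\in\PLMS$ have partitions $[a_i]_{i=0}^P$ and $[b_j]_{j=0}^Q$, weights $p$ and $q$, and inverse branches $x_i$ and $y_j$. For a measurable family $\A$, put
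\[
D_\A:=C_{e,\alpha}\ast_\A C_{\beta,e}.
\]
Let $\pi_{ij}(t)$ be the $A_t$-mass of $(a_{i-1},a_i)\times(b_{j-1},b_j)$. The matrix $\pi(t)$ lies in the polytope $\mathcal{P}$ of nonnegative matrices with row sums $p$ and column sums $q$. Every measurable path in $\mathcal{P}$ arises in this way, from checkerboard copulas.

For almost all $t$ we have $\partial_2C_{e,\alpha}(x,t)=a_i$, where $i$ is the number of indices $k$ with $x_k(t)\le x$, and similarly for $\beta$. Consequently,
\begin{equation}\label{rep}
\big(x_I(T),y_J(T)\big)\sim D_\A\quad\text{if $T$ is uniform and }\Pb(I=i,J=j\mid T=t)=\pi_{ij}(t).
\end{equation}
With $\ee_i$ the standard basis vectors, define for $P\times Q$ matrices $u,v$
\[
\BB(u,v):=\sum_{i,j,k,\ell}u_{ij}v_{k\ell}B_\alpha(\ee_i,\ee_k)B_\beta(\ee_j,\ee_\ell),\qquad
r(v,t):=3\sum_{i,j}v_{ij}\big(2x_i(t)-1\big)\big(2y_j(t)-1\big).
\]
Then \eqref{defs}, \eqref{rep}, and the sign rule behind \eqref{B} give
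\begin{equation}\label{path}
\tau_{D_\A}=2\iint_{s<t}\BB\big(\pi(s),\pi(t)\big)\,ds\,dt,\qquad
\rho_{D_\A}=\int_0^1r\big(\pi(t),t\big)\,dt.
\end{equation}

To separate the effect of $\A$, put $H_t:=A_t-\Pi$ and
\[
\Lambda(z,z'):=\iint_{s<t}H_s(z)H_t(z')\,ds\,dt\qquad(z,z'\in\I^2).
\]
Let $g_i:=x_{i+1}-x_i$ and $h_j:=y_{j+1}-y_j$, which are affine functions. Let $\Gamma^\alpha$ be the tridiagonal matrix of order $P-1$ with
\[
\Gamma^\alpha_{ii}=\eps_i+\eps_{i+1},\qquad
\Gamma^\alpha_{i,i+1}=1-\eps_{i+1},\qquad
\Gamma^\alpha_{i+1,i}=-1-\eps_{i+1},
\]
and define $\Gamma^\beta$ in the same way from the signs of $\beta$.

\begin{lem}\label{formula}
With sums over $1\le i,k<P$ and $1\le j,\ell<Q$,
\begin{align*}
\rho_{D_\A}&=\tau_\alpha\tau_\beta+12\sum_{i,j}\int_0^1H_t(a_i,b_j)\,g_i(t)h_j(t)\,dt,\\
\tau_{D_\A}&=\tau_\alpha\tau_\beta+8\sum_{i,j}\int_0^1H_t(a_i,b_j)\big[(1-t)g_i(0)h_j(0)+t\,g_i(1)h_j(1)\big]dt\\
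&\qquad+2\sum_{i,j,k,\ell}\Gamma^\alpha_{ik}\Gamma^\beta_{j\ell}\,\Lambda\big((a_i,b_j),(a_k,b_\ell)\big).
\end{align*}
\end{lem}
\begin{proof}
Let $d_i:=\ee_{i+1}-\ee_i$. Since $H_t$ vanishes on the boundary of $\I^2$,
\[
\pi(t)=p\otimes q+\sum_{i,j}H_t(a_i,b_j)\,d_i\otimes d_j.
\]
Insert this in \eqref{path}. The terms without $H$ belong to the ordinary Markov product and equal $\tau_\alpha\tau_\beta$. For rho, use $r(d_i\otimes d_j,t)=12g_i(t)h_j(t)$. For tau, \eqref{inverse} and \eqref{B} give $B_\alpha(p,\ee_i)=2x_i(1)-1$ and $B_\alpha(\ee_i,p)=1-2x_i(0)$. Hence
\[
B_\alpha(p,d_i)=2g_i(1),\qquad B_\alpha(d_i,p)=-2g_i(0).
\]
Directly from \eqref{B}, $B_\alpha(d_i,d_k)=\Gamma^\alpha_{ik}$. The same identities hold for $\beta$, and the claim follows by bilinearity.
\end{proof}

For a given pair, equating the two expressions is a necessary and sufficient condition for $\tau=\rho$. Requiring it for all pairs forces every correction term to vanish separately.

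\begin{thm}[Joining copulas preserving $\tau=\rho$]\label{joining}
For a measurable family $\A$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\tau_{D_\A}=\rho_{D_\A}=\tau_\alpha\tau_\beta$ for all $\alpha,\beta\in\PLMS$;
\item[(b)] $\tau_{D_\A}=\rho_{D_\A}$ for all $\alpha,\beta\in\PLMS$ with at most three branches each;
\item[(c)] for all $z,z'\in\I^2$,
\[
\int_0^1t^kH_t(z)\,dt=0\quad(k=0,1,2)\qquad\text{and}\qquad\Lambda(z,z')=0.
\]
\end{enumerate}
\end{thm}
The proof is in the Appendix.

\begin{ex}
The only constant family satisfying (c) is $A_t=\Pi$, but there are many nonconstant ones. Let $\varphi\colon\I\to[-1,1]$ be measurable and orthogonal to $1,t,t^2$, for instance $\varphi(t)=20t^3-30t^2+12t-1$. The Farlie--Gumbel--Morgenstern copulas
\[
A_t(u,v)=uv+\varphi(t)\,uv(1-u)(1-v)
\]
satisfy (c), because $\iint_{s<t}\varphi(s)\varphi(t)\,ds\,dt=\frac12\big(\int_0^1\varphi\big)^2=0$.
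\end{ex}

\section{The range of tau and rho for a given pair of PLMS}\label{sec:region}
We keep the notation of Section~\ref{sec:implicit} and study
\[
\Omega_{\alpha,\beta}:=\{(\tau_{D_\A},\rho_{D_\A}):\A\text{ measurable}\}.
\]

\subsection{Arbitrary pairs}
Although $\A$ ranges over an infinite-dimensional set, a bounded number of steps is enough to attain every point of $\Omega_{\alpha,\beta}$ exactly. Let $\nu$ be the number of vertices of $\mathcal{P}$. A vertex is determined by its support, so $\nu\le2^{PQ}$.

\begin{thm}[Exact region]\label{region}
Let $\alpha,\beta\in\PLMS$ and $n:=2^{\nu+2}$. Then $\Omega_{\alpha,\beta}$ consists exactly of the points
\begin{equation}\label{finite}
\left(\sum_{k=1}^nl_k^2\,\BB(v_k,v_k)+2\sum_{j<k}l_jl_k\,\BB(v_j,v_k),\ \ \sum_{k=1}^n\int_{t_{k-1}}^{t_k}r(v_k,t)\,dt\right),
\end{equation}
where $v_1,\dots,v_n$ are vertices of $\mathcal{P}$, $0=t_0\le t_1\le\dots\le t_n=1$, and $l_k=t_k-t_{k-1}$.
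\end{thm}

The proof is in the Appendix. For each choice of vertices, \eqref{finite} is a polynomial map of degree at most three on a simplex. Thus $\Omega_{\alpha,\beta}$ is compact, and it is semialgebraic by the Tarski--Seidenberg theorem \cite{BPR}. The largest value of $|\tau-\rho|$ is attained, as are the extreme values of $\rho$ for each attainable $\tau$. For rational partitions, quantifier elimination computes the region and the largest discrepancy exactly in finitely many operations. We make no claim of efficiency.

\subsection{Pairs containing a tent map}
The \emph{tent map} with peak $a\in(0,1)$ is the PLMS with partition $0<a<1$ and signs $(+,-)$. For $z\in\R^Q$, put
\[
\Psi_a(z):=\min_{\zeta\in\R}\sum_{j=1}^Qq_j\max\{a(z_j-\zeta),\,(1-a)(\zeta-z_j)\},
\]
and write $y(t):=(y_1(t),\dots,y_Q(t))$.

\begin{thm}\label{tent}
Let $\alpha$ be the tent map with peak $a$, and let $\beta\in\PLMS$. Then $\Omega_{\alpha,\beta}$ is the compact convex set with support function
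\[
\max_{\A}\big(\kappa\tau_{D_\A}+\mu\rho_{D_\A}\big)
=(\kappa+\mu)(2a-1)\tau_\beta+\int_0^1(1-t)\,\Psi_a\big(8\kappa\,y(0)+12\mu\,y(t)\big)\,dt
\]
for $\kappa,\mu\in\R$. The largest discrepancy $|\tau-\rho|$ is the larger of the values at $(\kappa,\mu)=\pm(1,-1)$.
\end{thm}
\begin{proof}
Here $\tau_\alpha=2a-1$, $g_1(t)=1-t$, and $\Gamma^\alpha=0$. By Lemma~\ref{formula}, both coefficients are affine in $\A$, so the compact set $\Omega_{\alpha,\beta}$ is convex. With $z(t):=8\kappa y(0)+12\mu y(t)$, the same lemma gives
\[
\kappa\tau_{D_\A}+\mu\rho_{D_\A}=(\kappa+\mu)\tau_\alpha\tau_\beta+\int_0^1(1-t)\sum_j\big(\pi_{2j}(t)-(1-a)q_j\big)z_j(t)\,dt.
\]
The numbers $\pi_{2j}-(1-a)q_j$ lie in $[-(1-a)q_j,\,aq_j]$, sum to zero, and are otherwise unrestricted. Subtracting a constant $\zeta$ from all $z_j$ shows that the inner sum is at most $\Psi_a(z(t))$. Equality holds if the second row is filled in decreasing order of $z_j(t)$, as one sees by taking for $\zeta$ the last value used. The $z_j$ are affine, so this choice can be made piecewise constant in $t$.
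\end{proof}

\begin{ex}
Let $\alpha$ and $\beta$ be tent maps with peaks $a$ and $b$, the pair considered in \cite[Example 10]{YSSS}. Put
\[
\delta:=\min\{a,b,1-a,1-b\},\qquad \tau_-:=1-2a-2b+4W(a,b).
\]
We can write $A_{1-u}(a,b)=W(a,b)+\delta f(u)$, where $f\colon\I\to\I$ is an arbitrary measurable function. Lemma~\ref{formula} gives $(\tau,\rho)=(\tau_-+4\delta x,\ \tau_-+4\delta y)$ with $x=\int_0^12uf(u)\,du$ and $y=\int_0^13u^2f(u)\,du$. The ratio $3u^2/(2u)$ increases. For fixed $x$, the value $y$ is therefore smallest for the indicator of an initial interval and largest for that of a final interval. By convexity,
\[
\Omega_{\alpha,\beta}=\big\{(\tau_-+4\delta x,\ \tau_-+4\delta y):x\in\I,\ x^{3/2}\le y\le1-(1-x)^{3/2}\big\}.
\]
In particular, $\max_\A|\tau_{D_\A}-\rho_{D_\A}|=\frac{16}{27}\delta$. The two coefficients agree if and only if
\[
\int_0^1(1-t)(1-3t)A_t(a,b)\,dt=0.
\]
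\end{ex}

\section{Conclusion and further research}
We have determined how far each of the two hypotheses of \eqref{source} can be relaxed while the other is kept.
\begin{itemize}
\item For the ordinary Markov product, the identity holds on a class exactly when all its members have CRE. For finitely many monotone branches, this condition reduces to finite-dimensional linear algebra.
\item For PLMS factors, a measurable joining family works for all pairs exactly when three moment conditions and one area condition hold.
\item For a fixed pair of PLMS, every attainable $(\tau,\rho)$ comes from a step family whose number of steps is bounded in terms of the numbers of branches.
\end{itemize}
Corollary~\ref{largest} concerns the full identity \eqref{source}, including the product formula. This leaves a first question: \emph{Which classes of maps are maximal if only $\tau=\rho$ is required of their pairwise products?} Also, we do not expect the bound in Theorem~\ref{region} to be sharp: \emph{Is a number of steps polynomial in $P$ and $Q$ sufficient?}

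\section{Appendix}
\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{increasing}]
(a) If $E\subseteq F\subseteq V_w$, then $w_E-w\in F$ and $w_F-w\in V_w$. Hence
\begin{equation}\label{chain}
B(w_E,w_F)=B(w,w_F)=B(w,w)=|w|^2.
\end{equation}
Together with \eqref{B}, this proves sufficiency and gives the value of $\tau_\alpha$.

Conversely, let $\omega_\alpha=c\sigma$ and take $L_1,\dots,L_m$ from Theorem~\ref{monotone}. Since $|u|^2=B(u,u)=c$ on the affine space $L_k$, this space is a single point $w^k$. Merge adjacent intervals with the same value, and set $w:=w^1$ and $E_\ell:=\operatorname{span}\{w^k-w:k\le\ell\}$. From $B(w^k,w^\ell)=c$ for $k\le\ell$ we get
\[
B(w,w^k-w)=0\quad\text{and}\quad B(w^k-w,w^\ell)=0\qquad(k\le\ell).
\]
Thus $E_\ell\subseteq V_w$ and $w^\ell=w_{E_\ell}$. Adjacent values differ, so the inclusions are strict.

(b) By \eqref{chain}, $|w_E|=|w|$. If a vector with coordinate sum $1$ has a nonpositive coordinate, its other $N-1$ coordinates sum to at least $1$, so its squared norm is at least $1/(N-1)$. Hence every $w_E$ is a strictly positive probability vector. The functions \eqref{inverse} are then strictly increasing, and the branches are surjective.

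(c) We have
\begin{equation}\label{cumulative}
B(w,v)=\sum_k\big(2(w_1+\dots+w_k)-1\big)v_k.
\end{equation}
The coefficients are all equal only if $w_1=1$. In that case $\tau_\alpha=1$, so $C_{e,\alpha}=M$ and $\alpha=e$. Otherwise $\dim V_w=N-2$, which gives $m-1\le N-2$.

For $N=2$ the bound is attained by a PLMS. For $N\ge3$, choose a probability vector $w$ whose coordinates are not monotone and which is so close to uniform that $|w|^2<1/(N-1)$. Write $V=V_w$. By \eqref{cumulative}, every vector in the Euclidean orthogonal complement of $V$ is monotone, so $w$ is not orthogonal to $V$. For $v\in V$ we have $B(v,w)=B(v,w)+B(w,v)=2\,v\cdot w$. Therefore $w_{\{0\}}=w\ne w_V$.

Put $z:=w_V-w$. Suppose that $E\subseteq V$ has codimension at least two and that $w_E\ne w_V$. Uniqueness of $w_E$ implies $z\notin E$, and uniqueness of $w_V$ implies that $B(\cdot,w_E)$ does not vanish on $V$. Two proper subspaces cannot cover $V$, so there is $v\in V\setminus(E+\R z)$ with $B(v,w_E)\ne0$. For $F:=E+\R v$ we get $w_F\ne w_E$. Also $z\notin F$, so $w_F\ne w_V$. Start from $\{0\}$, repeat this step until the codimension is one, and finish with $V$. The resulting chain has $N-1$ members with distinct adjacent values, and (b) applies.
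\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\omega_C=\tau_C\sigma$, then Lemma~\ref{inner} gives
\[
\tau_{C\ast D}=\tau_C\langle\sigma,\omega_{D^\top}\rangle=\tau_C\tau_D,\qquad
\rho_{C\ast D}=3\tau_C\langle\bar\sigma,\bar\omega_{D^\top}\rangle=\tau_C\rho_D.
\]
So (a) implies (b), and clearly (b) $\Rightarrow$ (c) $\Rightarrow$ (d). Furthermore,
\[
\tau_{C\ast C^\top}-\tau_C^2=\|\omega_C\|^2-\langle\omega_C,\sigma\rangle^2=\|\omega_C-\tau_C\sigma\|^2,
\]
so (a) and (e) are equivalent.

Assume (d). The rotation $\gamma_0(x)=x+\frac12\pmod1$ has $\tau_{\gamma_0}=0$ and $\rho_{\gamma_0}=-\frac12$, so $\langle\mathcal{J}\sigma,\omega_{\gamma_0}\rangle=\frac12$. Put $c:=2\langle\mathcal{J}\omega_C,\omega_{\gamma_0}\rangle$. Let $\gamma\in\mathscr{T}$ be piecewise linear, and put $\theta:=2\langle\mathcal{J}\sigma,\omega_\gamma\rangle$.

There is a piecewise linear $\beta\in\mathscr{T}$ whose kernel is a positive multiple of $\omega_\gamma-\theta\omega_{\gamma_0}$. Indeed, take $\beta=\gamma$ if $\theta=0$. Otherwise, patch $\gamma$ with $\gamma_0$ (if $\theta<0$) or with its reflection (if $\theta>0$), using lengths in the ratio $1:\sqrt{|\theta|}$, and apply Lemma~\ref{patch}. By the choice of $\theta$, we have $\tau_\beta-\rho_\beta=\langle\mathcal{J}\sigma,\omega_\beta\rangle=0$. Now (d) yields $\langle\mathcal{J}\omega_C,\omega_\beta\rangle=0$, that is, $\langle\mathcal{J}\omega_C,\omega_\gamma\rangle=c\theta/2$. Hence
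\begin{equation}\label{orth}
\big\langle\mathcal{J}(\omega_C-c\sigma),\omega_\gamma\big\rangle=0\qquad\text{for all piecewise linear }\gamma\in\mathscr{T}.
\end{equation}

These kernels span a dense subspace of $\mathcal{H}$. To see this, divide $\I$ into equal intervals $U_1,\dots,U_n$, and consider the maps $\gamma$ whose inverses rearrange these intervals by translations. For $k\ne\ell$, choose two arrangements in which $U_k$ and $U_\ell$ are adjacent and which differ only by their exchange. The two kernels differ by
\[
\pm2\big(\mathbf{1}_{U_k\times U_\ell}-\mathbf{1}_{U_\ell\times U_k}\big).
\]
Such functions span all skew-symmetric step functions on the grid, and these are dense in $\mathcal{H}$ as $n$ varies. So \eqref{orth} gives $\mathcal{J}(\omega_C-c\sigma)=0$. Since $\mathcal{J}$ is invertible, (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{joining}]
Lemma~\ref{formula} shows that (c) implies (a), and (a) clearly implies (b). Assume (b). It suffices to prove (c) at interior points of $\I^2$.

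First take maps with two branches, break points $a$ and $b$, and signs $(+,-)$ or $(-,+)$. Then $\Gamma^\alpha=\Gamma^\beta=0$, and each of $g_1,h_1$ equals $1-t$ or $t$, according to the signs. By Lemma~\ref{formula}, the function $t\mapsto H_t(a,b)$ is orthogonal to
\[
12(1-t)^2-8(1-t),\qquad 12t^2-8t,\qquad 12t(1-t).
\]
Evaluation at $0$ and $1$ shows that these polynomials are linearly independent. They span the polynomials of degree at most two, which proves the moment conditions.

Next fix $0<a_1<a_2<1$ and $0<b_1<b_2<1$, and take maps with three branches on these partitions. The linear terms in Lemma~\ref{formula} now vanish, so for all choices of signs
\begin{equation}\label{tensor}
\sum_{i,j,k,\ell=1}^2\Gamma^\alpha_{ik}\Gamma^\beta_{j\ell}\,\Lambda\big((a_i,b_j),(a_k,b_\ell)\big)=0.
\end{equation}
Here
\[
\Gamma^\alpha=\begin{pmatrix}0&1\\-1&0\end{pmatrix}
+\eps_1\begin{pmatrix}1&0\\0&0\end{pmatrix}
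+\eps_2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
+\eps_3\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The four matrices on the right are linearly independent. Hence the eight choices of signs give matrices that span $\R^{2\times2}$, and the same holds independently for $\Gamma^\beta$. By bilinearity, every value of $\Lambda$ in \eqref{tensor} is zero. Any two interior points lie on a grid of this kind, so $\Lambda=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{region}]
A \emph{word} is a step path that takes successive vertex values $v_1,\dots,v_m$ on intervals $(t_{k-1},t_k)$ of positive lengths $l_k$ with sum $1$. By \eqref{path}, its pair $(\tau,\rho)$ is given by \eqref{finite} with $m$ in place of $n$. Let $\Omega'$ be the set described in the theorem. It is compact and contained in $\Omega_{\alpha,\beta}$. We first show that a word with $m\ge n$ can be shortened without changing $\tau$ or $\rho$.

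\smallskip
\noindent\textbf{Step 1: Shifts.}
A \emph{window} is an index range $k,\dots,k'$ with $k<k'$ and $v_k=v_{k'}=:v$. Its \emph{shift} by $u\in[-l_k,l_{k'}]$ replaces $l_k$ by $l_k+u$ and $l_{k'}$ by $l_{k'}-u$. This translates the intermediate steps by $u$ and preserves the sum of $l_jv_j$ over the window.

Let $\BB^+$ and $\BB^-$ be the symmetric and skew-symmetric parts of $\BB$. Then
\[
\tau=\BB^+\Big(\sum_jl_jv_j,\sum_jl_jv_j\Big)+2\sum_{i<j}l_il_j\,\BB^-(v_i,v_j).
\]
Since $\BB^-(v,v)=0$, the shift changes $\tau$ by $4u\sum_{k<j<k'}l_j\BB^-(v,v_j)$, which is linear in $u$. After the shift, the window contributes
\[
\int_{t_{k-1}}^{t_{k'}}r(v,t)\,dt+\sum_{k<j<k'}\int_{t_{j-1}}^{t_j}\big[r(v_j,t+u)-r(v,t+u)\big]\,dt
\]
to $\rho$. Let $r_2(v)$ be the coefficient of $t^2$ in $r(v,t)$. The contribution is a polynomial of degree at most two in $u$, and its coefficient of $u^2$ is
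\[
\sum_{k<j<k'}l_j\big(r_2(v_j)-r_2(v)\big).
\]
It is convex in $u$ if $v$ minimizes $r_2$ on the window, and concave if $v$ maximizes $r_2$ there. We call the window \emph{convex} or \emph{concave} accordingly.

The effects of shifts in disjoint windows add. This is clear for $\rho$. For $\tau$, the interaction of a window with the steps before or after it depends only on its sum of $l_jv_j$, which is preserved.

\smallskip
\noindent\textbf{Step 2: Finding windows.}
A sequence of length at least $2^\nu$ over $\nu$ linearly ordered letters contains two equal letters with no smaller letter between them. This is clear for $\nu=1$, and also if the smallest letter occurs twice. Otherwise, some $2^{\nu-1}$ consecutive terms avoid the smallest letter, and induction applies.

Let $m\ge4\cdot2^\nu$, and split the word into four consecutive parts with at least $2^\nu$ steps each. Order the vertices by $r_2$, breaking ties arbitrarily. Use this order on two parts and the reverse order on the other two. We obtain four disjoint windows, two convex and two concave.

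\smallskip
\noindent\textbf{Step 3: Removing a step.}
The shifts of the two convex windows range over a rectangle with $0$ in its interior. The change of $\tau$ is linear, so it vanishes on some chord through $0$. Along this chord the change $f_+$ of $\rho$ is convex, with $f_+(0)=0$. Hence one endpoint $z_+$ of the chord satisfies $f_+(z_+)\ge0$. In the same way, the two concave windows give a boundary point $z_-$ of their rectangle such that $\tau$ is constant on the segment $[0,z_-]$ and the change $f_-$ of $\rho$ satisfies $f_-(z_-)\le0$.

If $f_+(z_+)+f_-(z_-)\ge0$, continuity gives $\theta\in\I$ with $f_+(\theta z_+)+f_-(z_-)=0$. Otherwise, there is $\theta\in\I$ with $f_+(z_+)+f_-(\theta z_-)=0$. In both cases the combined shifts preserve $\tau$ and $\rho$. One pair of shifts lies on the boundary of its rectangle, so some step has length zero and can be deleted. By repetition, the pair $(\tau,\rho)$ of every word lies in $\Omega'$.

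\smallskip
\noindent\textbf{Step 4: Measurable paths.}
Let $\pi$ be a measurable path in $\mathcal{P}$, and divide $\I$ into $K$ equal cells. The mean of $\pi$ on a cell is a convex combination of vertices. So there is a word with the same integral as $\pi$ on every cell.

Replace $\pi$ by this word in \eqref{path}. By bilinearity, pairs of distinct cells contribute the same amount to $\tau$ as before. Since $|\BB|\le1$ on $\mathcal{P}\times\mathcal{P}$, tau changes by at most $2/K$. The functions $3(2x_i-1)(2y_j-1)$ are $12$-Lipschitz. Comparing them with their values at the left end of each cell shows that rho changes by at most $24/K$. As $K\to\infty$, we see that the pair $(\tau,\rho)$ of $\pi$ lies in the closed set $\Omega'$.
\end{proof}

\end{document}
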